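# Stationarity, invertibility and likelihood inference for βARFIMA models with response-scale errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the beta autoregressive fractionally integrated moving average model with errors $y_t-\mu_t$, a logit or probit link and bounded exogenous covariates, together with its binomial and binary analogues. When the memory parameter $d$ is positive, the conditional mean must be recovered by a nonlinear recursion with non-summable coefficients. We prove that a stationary ergodic solution exists for every $|d|<1/2$. Under a sign condition, satisfied by all pure fractional models with $0<d<1/2$, it is unique and, without covariates, has autocovariances of exact order $k^{2d-1}$. Under a positive-real condition on the transfer function, the recursion is invertible. The global partial maximum likelihood estimator over a compact set of such parameters is strongly consistent and asymptotically normal at every identifiable interior point. The intercept converges at rate $n^{1/2-\max(d,0)}$ and the other parameters at rate $\sqrt n$. The limiting covariance is the inverse information matrix if and only if $d\le0$, and we obtain the correction for $d>0$ in closed form. Valid standard errors and a chi-square test of $d=0$ follow.

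**MSC subject classification:** 62M10 · 62F12 · 62J12 · 60G10.

## 1 Introduction

Rates, proportions and binary indicators recorded over time are often strongly persistent. To model persistent proportions, Pumi et al. (2019) extended the βARMA model of Rocha and Cribari-Neto (2009) to the βARFIMA model. Given the past, $y_t$ has the beta density

$$\frac{\Gamma(\nu)}{\Gamma(\nu\mu_t)\Gamma(\nu(1-\mu_t))}\,y^{\nu\mu_t-1}(1-y)^{\nu(1-\mu_t)-1},\qquad 0<y<1, \tag{1}$$

and a link $g(\mu_t)$ of the mean is a regression term plus an ARFIMA filter of past errors. They state $\sqrt n$-normality of the partial maximum likelihood estimator (PMLE) under high-level conditions on the trajectories, taken from Fokianos and Kedem (2004). This leaves three questions. Does the process exist and have long memory? Can $\mu_t$ be recovered from a finite sample? What is the limit law of the PMLE under conditions that can be checked on the parameters?

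Their construction calls for martingale difference errors, but their errors $g(y_t)-g(\mu_t)$ are not centered. Under the logit link the conditional mean is $\psi(\nu\mu_t)-\psi(\nu(1-\mu_t))-g(\mu_t)$, with $\psi$ the digamma function, and it vanishes only at $\mu_t=1/2$. We therefore use $r_t=y_t-\mu_t$. This is one of the choices in Rocha and Cribari-Neto (2009), and Prass et al. (2022) point out its martingale property. All our results concern this version, which is a fractional form of the GLARMA model of Davis et al. (2003).

Existing theory for observation-driven models relies on finite order, contraction or summable influence of the past (Douc et al., 2013; Davis and Liu, 2016; Blasques et al., 2018; Truquet, 2020). None of these is available when $d>0$. Long memory is difficult even when the conditional law is an explicit function of past observations. Robinson and Zaffaroni (2006) need faster decay for normality than for consistency. Beran and Schützner (2009) prove normality of a computable LARCH estimator only at a rate slower than $\sqrt n$. As for existence, Doukhan et al. (2016) treat nonlinear long-memory equations under a mean square contraction, which fails for binary responses. Hammond and Sheffield (2013) construct a long-memory binary chain with linear conditional mean.

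We answer the three questions under explicit conditions. Section 2 proves existence, and proves uniqueness and long memory under a sign condition. Section 3 proves invertibility under the frequency-domain condition (P). Section 4 derives the limit law of the global PMLE under (P) and identifiability, on the whole range $-1/2<d<1/2$.

Several tools come from other fields. Condition (P) is the circle criterion of control theory (Zames, 1966). We turn the $\ell^2$ stability it provides into pointwise decay by a theorem of Gröchenig and Klotz (2014). The monotone $L^1$ coupling follows the theory of interacting diffusions (Cox and Greven, 1994), and the Hellinger argument follows van de Geer (1995). For the effect of initial values in linear fractional models, see Johansen and Nielsen (2016).

## 2 The proposed model

Let $g$ be the logit or probit link. Put $\mu(\cdot)=g^{-1}$, $m=\mu'$ and $m_*=\sup m$. Let $f(\cdot;\eta,\nu)$ be either the beta law (1) with mean $\mu(\eta)$, or the law of a binomial proportion with that mean and a fixed known number of trials. In the second case $\nu$ is omitted throughout. The covariates $\{x_t\}_{t\in\mathbb Z}$ form a bounded stationary ergodic sequence in $\mathbb R^l$, $l\ge0$.

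We always assume that $|d|<1/2$ and that $\phi(z)=1-\sum_{j=1}^p\phi_jz^j$ and $\theta(z)=1+\sum_{j=1}^q\theta_jz^j$ have no roots in $|z|\le1$. Write $\vartheta=(d,\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)$ and $d_+=\max(d,0)$. Fix a known scale $\lambda\in(0,1/m_*)$, for instance $\lambda=1$, and set

$$C(z)=\sum_{k\ge1}c_kz^k=\lambda\Big[\frac{\theta(z)}{\phi(z)(1-z)^d}-1\Big],\qquad c_*=\lambda\frac{\theta(1)}{\phi(1)}.$$

With $\mathcal F_t=\sigma(x_s,\,s\in\mathbb Z;\ y_s,\eta_{s+1},\,s\le t)$, the model is

$$y_t\mid\mathcal F_{t-1}\sim f(\cdot;\eta_t,\nu),\qquad \eta_t=\alpha+x_t'\beta+\xi_t,\qquad \xi_t=\sum_{k\ge1}c_kr_{t-k}, \tag{2}$$

where $\mu_t=\mu(\eta_t)$ and $r_t=y_t-\mu_t$. A *stationary solution* is a strictly stationary process $(x_t,y_t,\eta_t)$ satisfying (2), with the series converging in $L^2$. Its errors are martingale differences, and we write $\sigma^2=Er_t^2$. Model (2) is the ARFIMA equation that motivates Pumi et al. (2019), with $g(y_t)$ replaced by $g(\mu_t)+\lambda r_t$.

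Our main condition is

$$\inf_{|z|<1}\operatorname{Re}C(z)>-1/m_*. \tag{P}$$

It holds for every model of order $(0,d,0)$, since $\operatorname{Re}(1-z)^{-d}>0$. For the logit link and $\lambda=1$ it also holds for every model of order $(0,d,1)$, because $\operatorname{Re}[(1+\theta_1z)(1-z)^{-d}]\ge-|1-z|^{1-d}\ge-2^{3/2}$.

Below, $K$ is a constant that may change from line to line, and $\|\cdot\|_\rho$ is the $\ell^\rho$ norm of a vector or the induced operator norm. We write $Y_n\prec v_n$ if $Y_n=O(n^\varepsilon v_n)$ almost surely for every $\varepsilon>0$, uniformly in any further index. By the Borel–Cantelli lemma, the maximum of polynomially many variables with uniformly bounded moments of every order is $\prec1$.

Since $|r_t|\le1$, Azuma's inequality shows that $\sum v_kr_k$ is sub-Gaussian with scale $\|v\|_2$. Splitting $\xi_t$ into a bounded finite sum and a tail of small scale, we get

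$$\Big\|\sum v_kr_k\Big\|_{L^\rho}\le K_\rho\|v\|_2,\qquad Ee^{s\eta_t^2}<\infty\qquad(\rho,s<\infty). \tag{3}$$

**Lemma 2.1.** *Let $\Theta$ be a compact set of values $\vartheta$ satisfying (P). There is $\kappa\in(m_*/2,m_*]$ such that $\operatorname{Re}C\ge-1/(2\kappa)$ on the unit disk for all $\vartheta\in\Theta$. For any such $\kappa$, the function*

$$B(z)=\sum_{k\ge1}b_kz^k=\frac{\kappa C(z)}{1+\kappa C(z)}$$

*satisfies $|B|\le1$ on the disk. Uniformly on $\Theta$, for derivatives in $\vartheta$ of order $0\le j\le3$,*

$$|\partial^jc_k|\le Kk^{d-1}\log^j(2k),\qquad|\partial^jb_k|\le Kk^{-1-|d|}\log^j(2k),\qquad\sum_k|c_{k+1}-c_k|\le K.$$

*If $d=0$, then $b_k$ and $c_k$ decay geometrically. If $d>0$, then $\sum b_k=1$ and*

$$c_k\sim\frac{c_*k^{d-1}}{\Gamma(d)},\qquad b_k\sim\frac{d\,k^{-1-d}}{\kappa c_*\Gamma(1-d)}. \tag{4}$$

*Proof.* Slit the plane along $[1,\infty)$. Near $z=1$, the argument of $(1-z)^{-d}\theta(z)/\phi(z)$ stays in a compact subinterval of $(-\pi/2,\pi/2)$. Hence $\operatorname{Re}C\ge-\lambda$ there. Elsewhere $C$ is jointly continuous in $(z,\vartheta)$, so $\kappa$ exists. The inequality $\operatorname{Re}\kappa C\ge-1/2$ is equivalent to $|B|\le1$.

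As $\kappa\lambda<1$, we have $|1+\kappa C|\ge K^{-1}\max(1,|1-z|^{-d})$ near 1, and $|1+\kappa C|\ge1/2$ on the rest of the closed disk. So $B$ is analytic in a fixed slit disk of radius greater than one. Put $\mathcal L=1+|\log|1-z||$. Up to additive constants, $\partial^jC=O(|1-z|^{-d}\mathcal L^j)$ and $\partial^jB=O(|1-z|^{|d|}\mathcal L^j)$ there. If $d>0$, then $C\sim c_*(1-z)^{-d}$ and $1-B\sim(1-z)^d/(\kappa c_*)$.

The transfer theorem of Flajolet and Odlyzko (1990) states that a bound $O(|1-z|^a\mathcal L^j)$ on such a domain gives coefficients $O(k^{-1-a}\log^jk)$. It also transfers asymptotic equivalents when $a$ is not a nonnegative integer. Its contour estimate is uniform for bounded $a$. Apply it to $C$, $B$, their derivatives and $(1-z)C$. If $d=0$, there is no singularity at 1. ∎

For each fixed $\vartheta$ there is thus $\epsilon_0>0$ with $|b_k|\le Kk^{-1-\epsilon_0}$. Moreover,

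$$A_t:=1-\sum_{k<t}b_k\sim A_*t^{-d_+},$$

where $A_*=[\kappa c_*\Gamma(1-d)]^{-1}$ if $d>0$, and $A_*=[1+\kappa C(1)]^{-1}>0$ otherwise.

Put $Z_t=\xi_t+r_t/\kappa$. Since $C=B(C+1/\kappa)$, a stationary solution satisfies

$$\xi_t=\sum_{k=1}^{t-1}b_kZ_{t-k}+h_t,\qquad h_t=\sum_{k\ge t}b_kZ_{t-k},\qquad t\ge1. \tag{5}$$

The term $h_t$ carries the whole influence of the times $s\le0$.

**Lemma 2.2.** *Under (P), for every $\rho<\infty$, $\|h_t\|_{L^\rho}=O(t^{-1/2})$ and $\|h_{t+1}-h_t\|_{L^\rho}=o(t^{-1/2})$. If $d\le0$, then $\|h_t\|_{L^\rho}=o(t^{-1/2})$.*

*Proof.* With the convention $c_0=1/\kappa$,

$$h_t=\sum_{i\ge0}e(t,i)r_{-i},\qquad e(t,i)=\sum_{j=0}^ib_{t+i-j}c_j.$$

If $d\le0$, then $c\in\ell^1$, and Young's inequality gives $\|e(t,\cdot)\|_2\le Kt^{-1/2-\epsilon_0}$. If $d>0$, we treat $i\le t$ directly and split the sum at $j=i/2$ otherwise. This gives

$$|e(t,i)|\le K\frac{((i+1)/t)^d}{t+i+1}, \tag{6}$$

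so $\|e(t,\cdot)\|_2\le Kt^{-1/2}$. For the increment, repeat the computation with $b_{k+1}-b_k=o(k^{-1-d})$. Now use (3). ∎

Let $(y_t^\circ,\eta_t^\circ)$ be the process generated by (2) from $r_t=0$, $t\le0$, as in a simulation.

**Theorem 2.1.** *Model (2) has a stationary ergodic solution. The stationary solution is unique in law under either of the following conditions:*

- **(M)** *$d>0$ and $m_*C/(1+m_*C)$ has nonnegative Taylor coefficients;*
- **(W)** *the law is beta, the link is logit, and $\sum_{k\ge1}c_k^2<64\nu/(\nu+16)$.*

*In both cases there is a coupling with $E|\eta_t-\eta_t^\circ|\to0$. Under (M) the rate is $O(t^{d-1/2})$.*

For $d>0$, condition (M) holds whenever $\Pi=1-\phi(z)(1-z)^d/\theta(z)$ has nonnegative coefficients, because the series in (M) equals $\lambda m_*\Pi/(1-(1-\lambda m_*)\Pi)$. This covers every order $(0,d,0)$ with $0<d<1/2$.

*Proof. Existence.* We have $E(\xi_t^\circ)^2\le\sum_{k\ge1}c_k^2$, so the Cesàro averages of the shifted laws of $(x,y^\circ,\eta^\circ)$ are tight. Any limit is stationary. It has the required conditional laws, because $\eta\mapsto f(\cdot;\eta,\nu)$ is weakly continuous. The bound $E(\xi_t-\sum_{k\le N}c_kr_{t-k})^2\le\sum_{k>N}c_k^2$ passes to the limit by Fatou's lemma, so (2) holds. The invariant σ-field is contained in every $\mathcal F_t$ up to null sets, and $x$ is ergodic. Hence almost every ergodic component is a solution.

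*Coupling.* Take any stationary solution. On an enlarged space write $y_t=Q(\eta_t,U_t)$ for $t\ge1$, where $Q$ is the quantile function and the $U_t$ are independent uniform variables, independent of $\mathcal F_0$. Generate $y^\circ$ from the same $x$ and $U$, and put $\Delta_t=\eta_t-\eta_t^\circ$. Both families have monotone likelihood ratios, so $Q$ is nondecreasing in $\eta$ and $E|y_t-y_t^\circ|\le m_*E|\Delta_t|$. The law of $(x,y^\circ,\eta^\circ)$ does not depend on the solution, so $E|\Delta_t|\to0$ implies uniqueness.

*Case (M).* Take $\kappa=m_*$. For $0<z<1$ we have $\sum_jB(z)^j=1+\kappa C(z)<\infty$, so $\sum b_k\le1$. Thus $|B|\le1$, condition (P) holds, and this $\kappa$ is admissible in Lemma 2.1. The map

$$\eta\mapsto\eta+\big(Q(\eta,U_t)-\mu(\eta)\big)/m_*$$

is nondecreasing and has expectation $\eta$. Therefore $E|Z_t-Z_t^\circ|=E|\Delta_t|$, and (5) gives $E|\Delta_t|\le\sum_{k<t}b_kE|\Delta_{t-k}|+E|h_t|$. Since $(1-B)^{-1}=1+\kappa C$, it follows that

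$$E|\Delta_t|\le K\sum_{s=1}^t(t-s+1)^{d-1}s^{-1/2}\le Kt^{d-1/2}.$$

*Case (W).* Fix $\eta$, and let $v=\partial_\eta Q(\eta,U)$, a function of $y=Q(\eta,U)$ with mean $m=m(\eta)$. From $\psi'(s)\le s^{-1}+s^{-2}$, the Fisher information for $\eta$ is at most $\nu m+1$. The Poincaré inequality for the beta law reads $\operatorname{Var}\varphi(y)\le\nu^{-1}E[y(1-y)\varphi'(y)^2]$ (Bakry et al., 2014). For smooth, compactly supported $\varphi'$, we get

$$\big(E[v\varphi'(y)]\big)^2=\big(\partial_\eta E\varphi(y)\big)^2\le\frac{\nu m+1}{4\nu}E\varphi'(y)^2.$$

By duality, $E(v-m)^2\le m/4-m^2+1/(4\nu)\le(\nu+16)/(64\nu)$. Integration in $\eta$ and orthogonality give

$$E\Delta_t^2\le\frac{\nu+16}{64\nu}\sum_{k=1}^{t-1}c_k^2E\Delta_{t-k}^2+\sum_{k\ge t}c_k^2.$$

The sequence $E\Delta_t^2$ is bounded, so its upper limit is zero. ∎

The process $\xi_t$ has spectral density $\sigma^2|C(e^{i\omega})|^2/2\pi$. Under (M), its long memory passes to the observations.

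**Theorem 2.2.** *Assume (M) and no covariates. For all large $k$,*

$$K^{-1}k^{2d-1}\le\operatorname{Cov}(y_0,y_k)\le Kk^{2d-1}.$$

*Proof.* Let $Y_t=E(y_t\mid\mathcal F_0)$. The coupling gives $E|Y_t-Ey_t^\circ|\to0$, so $E(y_0\mid\bigcap_t\mathcal F_t)$ is constant. Let primes denote the process obtained by resampling $y_0$ given $\mathcal F_{-1}$ and keeping $U_1,U_2,\dots$ The martingale decomposition gives

$$\operatorname{Cov}(y_0,y_k)=\tfrac12\sum_{j\ge0}E\big[(Y_j-Y_j')(Y_{j+k}-Y_{j+k}')\big]. \tag{7}$$

Condition on $\mathcal F_0$ and $y_0'$, with $y_0>y_0'$, say. Now $\Delta_t=\eta_t-\eta_t'$ is nonnegative, with mean $c_t(y_0-y_0')$. Hence

$$0\le Y_t-Y_t'\le m_*c_t(y_0-y_0').$$

For a lower bound, write $Z_s-Z_s'=M_s\Delta_s$ for $s\ge1$, with $M_s=1$ if $\Delta_s=0$. Each $M_s$ is nonnegative and has mean one given the past. Iterating (5) gives

$$\Delta_t=\frac{y_0-y_0'}{\kappa}\sum_{S\subset\{1,\dots,t-1\}}b(S)\prod_{s\in S}M_s,$$

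where $b(S)$ is the product of the $b_k$ over the gaps of $S\cup\{0,t\}$. These weights satisfy $\sum_Sb(S)=\kappa c_t$ and $\sum_{S\ni s}b(S)=\kappa^2c_sc_{t-s}$.

Under the probability with density $\prod_{s\in S}M_s$, the errors at times outside $S$ are still martingale differences. Under that probability, the mean of $|\eta_t|+|\eta_t'|$ is therefore at most $K(1+|\bar\xi_t|+\sum_{s\in S}c_{t-s})$, where $\bar\xi_t=E(\xi_t\mid\mathcal F_{-1})$. As $d<1/2$, we have $\sum_sc_sc_{t-s}^2\le Kc_t$ for large $t$. Thus

$$E\big[\Delta_t(|\eta_t|+|\eta_t'|)\big]\le K(1+|\bar\xi_t|)\,E\Delta_t.$$

If $|\bar\xi_t|\le1$, Markov's inequality shows that half of $E\Delta_t$ comes from a fixed compact range of $(\eta_t,\eta_t')$, where $m$ is bounded below. Then $Y_t-Y_t'\ge K^{-1}c_t(y_0-y_0')$.

Finally, $P(|\bar\xi_t|>1)\to0$. So every term of (7) lies in $[0,Kc_jc_{j+k}]$, and those with $j$ beyond a fixed index are at least $K^{-1}c_jc_{j+k}$. Summing and using (4) completes the proof. ∎

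## 3 Parameter estimation

Let $\gamma=(\alpha,\beta,\vartheta,\nu)$ range over a compact set $\Omega$ on which $\nu>0$ and (P) holds, and choose $\kappa$ for this set. The data come from a stationary solution with parameter $\gamma_0\in\Omega$. From now on $d$, $b_k$, $B$ and similar symbols refer to $\gamma_0$ unless they carry an argument or subscript $\gamma$.

Setting the unobserved errors to zero gives the filter

$$\hat\eta_t(\gamma)=\alpha+x_t'\beta+\sum_{k=1}^{t-1}c_k(\gamma)\big[y_{t-k}-\mu(\hat\eta_{t-k}(\gamma))\big]. \tag{8}$$

With $\ell=\log f$, the PMLE $\hat\gamma$ is any measurable maximizer over $\Omega$ of

$$\ell_n(\gamma)=\sum_{t=1}^n\ell(y_t;\hat\eta_t(\gamma),\nu).$$

For both links, the derivatives of $\mu$ are bounded and $m(\eta)\ge e^{-K(1+\eta^2)}$. The derivatives of $\log\mu$ and $\log(1-\mu)$ grow at most polynomially. Writing $\Gamma(s)=\Gamma(1+s)/s$ in (1), we see that the derivatives of $\ell$ in $(\eta,\nu)$ of orders one to three are bounded by

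$$K(1+|\eta|)^K\,\Upsilon(y). \tag{9}$$

Here $\Upsilon=1+|\log y|+|\log(1-y)|$ for the beta law, and $\Upsilon=1$ for the binomial law. Since $E(\Upsilon(y_t)^\rho\mid\mathcal F_{t-1})\le K_\rho[\mu_t(1-\mu_t)]^{-\rho}$, (3) shows that $\Upsilon(y_t)$ has all moments.

### 3.1 Invertibility

Identify a power series with its $n\times n$ lower triangular Toeplitz matrix. By Parseval's identity, $\|B_\gamma\|_2\le1$ and $v'C_\gamma v\ge-\|v\|_2^2/(2\kappa)$.

Let $a_\gamma=(\alpha+x_t'\beta)_{t\le n}$, and let $\Phi$ act on coordinate $t$ by $\Phi_t(s)=s+(y_t-\mu(s))/\kappa$. Multiplying (8) by $I-B_\gamma$ gives

$$\hat\eta(\gamma)=(I-B_\gamma)a_\gamma+B_\gamma\Phi(\hat\eta(\gamma)). \tag{10}$$

Put $\delta_\gamma=\hat\eta(\gamma)-\eta$. Let $\bar m_t$ be the secant slope of $\mu$ between $\eta_t$ and $\hat\eta_t(\gamma)$, and let $\bar D=\operatorname{diag}(1-\bar m_t/\kappa)$. Since $\Phi(\hat\eta(\gamma))=a+Z+\bar D\delta_\gamma$, subtracting (5) yields

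$$(I-B_\gamma\bar D)\delta_\gamma=(I-B_\gamma)(a_\gamma-a)+(B_\gamma-B)Z-h. \tag{11}$$

The slopes have no positive lower bound, so we need estimates that deteriorate only polynomially when they are small.

**Lemma 3.1.** *Let $\bar m_t\in(0,m_*]$ be arbitrary numbers on a finite interval, and put $M=\max1/\bar m_t$. Then*

$$\|(I-B\bar D)^{-1}\|_2\le KM,\qquad|(I-B\bar D)^{-1}(t,s)|\le KM^K(1+|t-s|)^{-1-\epsilon_0}.$$

*In particular, all $\ell^\rho$ operator norms of the inverse are at most $KM^K$.*

*Proof.* As $\kappa>m_*/2$, we have $\|B\bar D\|_2\le1-1/(KM)$, which gives the first bound. For the second we use Theorem 1.2 of Gröchenig and Klotz (2014). Suppose that $T$ is invertible on $\ell^2(\mathbb Z)$ and $|T(t,s)|\le K_0(1+|t-s|)^{-a}$ with $a>1$. The theorem gives

$$|T^{-1}(t,s)|\le K(a,K_0)\,\|T^{-1}\|_2^{\,2a+3+2/(a-1)}(1+|t-s|)^{-a}.$$

Apply it with $a=1+\epsilon_0$ to $I-B\bar D$, extended by the identity. ∎

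**Lemma 3.2.** *Uniformly in $\gamma\in\Omega$, the secant slopes satisfy $\max_{t\le n}1/\bar m_t\prec1+\|\delta_\gamma\|_2^{2/3}$.*

*Proof.* Integrating $m$ within distance one of $\eta_t$ gives $1/\bar m_t\le e^{K(1+\eta_t^2)}(1+|\delta_{\gamma,t}|)$. The exponential factor is $\prec1$ by (3).

Since $\sum|c_{k+1}-c_k|\le K$ on $\Omega$, the increments of $\delta_{\gamma,t}$ are bounded by $K$. If $\|\delta_\gamma\|_\infty>2|\delta_{\gamma,1}|$, at least $\|\delta_\gamma\|_\infty/(2K)$ coordinates therefore have modulus at least $\|\delta_\gamma\|_\infty/2$. Hence $\|\delta_\gamma\|_\infty\le2|\delta_{\gamma,1}|+K\|\delta_\gamma\|_2^{2/3}$, and $|\delta_{\gamma,1}|\le K+|\xi_1|$. ∎

**Theorem 3.1.** *Under (P), every stationary solution satisfies*

$$\hat\eta_t(\gamma_0)-\eta_t=O(t^{-1/2+\varepsilon})\quad\text{almost surely, for every }\varepsilon>0.$$

*In particular, $\eta_t$ is a measurable function of $x_s$, $s\le t$, and $y_s$, $s<t$.*

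*Proof.* At $\gamma_0$, (11) reads $\delta=-(I-B\bar D)^{-1}h$. Lemma 2.2 gives $|h_t|\prec t^{-1/2}$ and $\|h\|_2\prec1$. Lemmas 3.1 and 3.2 give $\|\delta\|_2\prec1+\|\delta\|_2^{2/3}$. Hence $\|\delta\|_2\prec1$ and $M\prec1$. The pointwise bound in Lemma 3.1 now gives

$$|\delta_n|\prec\sum_{s=1}^n(1+n-s)^{-1-\epsilon_0}s^{-1/2}\le Kn^{-1/2}.$$

By stationarity, the filter started at time $t-n$ converges in probability to $\eta_t$ as $n\to\infty$. ∎

### 3.2 Partial score vector and information matrix

Let $D=\operatorname{diag}(1-m(\eta_t)/\kappa)$, and let $R=(I-BD)^{-1}$, viewed as a lower triangular matrix on $\mathbb Z$. The entry $R(t,t-k)$ can be computed on the interval $[t-k,t]$. By (3), every moment of the corresponding $M$ is $O(k^\varepsilon)$ for every $\varepsilon>0$. Lemma 3.1 therefore gives

$$\|R(t,t-k)\|_{L^\rho}\le K_\rho(1+k)^{-1-\epsilon_0/2}. \tag{12}$$

For the coordinates $\alpha$, $\beta$ and $\vartheta$, in this order, define the row vectors

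$$F_t=\Big(A_*,\ \ x_t'-\sum_{k\ge1}b_kx_{t-k}',\ \ \sum_{k\ge1}(\partial_\vartheta b_k)'Z_{t-k}\Big),\qquad W_t=\sum_{s\le t}R(t,s)F_s.$$

All these series converge in every $L^\rho$. For $d=0$ this uses (3), $\partial b\in\ell^2$ and $c\in\ell^1$. We have $W=F+BDW$.

Let $X_t=\begin{pmatrix}W_t&0\\0&1\end{pmatrix}$, or $X_t=W_t$ in the binomial case. Let $\dot\ell_t$ and $\ddot\ell_t$ be the gradient and Hessian of $\ell(y_t;\cdot,\cdot)$ at $(\eta_t,\nu_0)$. The stationary version of the partial score is the martingale difference sequence $X_t'\dot\ell_t$. With $d_1=d_+$ and $d_i=0$ for $i>1$, define

$$J=E[X_t'\dot\ell_t\dot\ell_t'X_t]=-E[X_t'\ddot\ell_tX_t],\qquad G_{ij}=\frac{J_{ij}}{1-d_i-d_j},\qquad N_n=\operatorname{diag}(n^{1/2-d_i}).$$

We shall see that $G$ is the limit of the observed information normalized by $N_n$.

## 4 Asymptotic theory and hypothesis testing

**Assumptions**

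- **(A)** The sample comes from a stationary ergodic solution of (2) with parameter $\gamma_0$. If covariates are present, $\operatorname{Var}(x_t)$ is nonsingular.
- **(B)** The set $\Omega$ is compact, all its points satisfy $\nu>0$ and (P), and $\gamma_0$ is an interior point.
- **(C)** The true $\phi$ and $\theta$ have degrees exactly $p$ and $q$ and no common root.

Uniqueness of the stationary solution is not required.

**Theorem 4.1.** *Under (A)–(C), $G$ is positive definite, and $N_n(\hat\gamma-\gamma_0)=O(n^\varepsilon)$ almost surely for every $\varepsilon>0$. Moreover,*

$$N_n(\hat\gamma-\gamma_0)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\Sigma),\qquad\Sigma=G^{-1}+G^{-1}VG^{-1}.$$

*If $d\le0$, then $V=0$. If $d>0$, then*

$$V_{ij}=\frac{\pi\sigma^2c_*^2}{\Gamma(d)^2\sin(2\pi d)}\cdot\frac{\Psi_i+\Psi_j}{1-d_i-d_j}\,J_{i1}J_{j1},\qquad\Psi_i=\psi(1-d_i+d)-\psi(1-d_i-d). \tag{13}$$

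We first record what identifiability gives.

**Lemma 4.1.** *Under (A)–(C), $J$ and $G$ are positive definite. There is $k_0$ such that $|\vartheta-\vartheta_0|\le K\max_{k\le k_0}|b_k(\gamma)-b_k|$ on $\Omega$.*

*Proof.* If $B_\gamma=B$, then $C_\gamma=C$. The singularity at 1 identifies $d$, and (C) identifies the polynomials.

If a directional derivative of $B$ vanishes, then $-\dot d\log(1-z)+\dot\theta/\theta-\dot\phi/\phi=0$, with $\dot\theta(0)=\dot\phi(0)=0$. This forces $\dot d=0$, and then $\dot\theta=\dot\phi=0$ by (C). So finitely many $b_k$ have a Jacobian of full rank at $\vartheta_0$. This gives the inequality near $\vartheta_0$. Compactness gives it elsewhere, after enlarging $k_0$.

Suppose $v'Jv=0$. The conditional Fisher information for $(\eta,\nu)$ is positive definite, so $X_tv=0$. Thus $v_\nu=0$, and $F=(I-BD)W$ annihilates the remaining part of $v$. The $\vartheta$ block of $F_t$ has mean zero given $x$. Hence the $(\alpha,\beta)$ contribution and the $\vartheta$ contribution vanish separately.

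The $\beta$ block has nonsingular covariance. Indeed, $1-B(e^{i\omega})\ne0$ for $\omega\ne0$, and the centered ergodic sequence $x_t-Ex_t$ has no spectral atom at zero. So $v_\beta=0$ and $v_\alpha=0$. The $\vartheta$ contribution is a moving average of $r_t$ with transfer function $(v_\vartheta'\partial B)(C+1/\kappa)$, so $v_\vartheta=0$. Finally, $G=\int_0^1\operatorname{diag}(s^{-d_i})\,J\operatorname{diag}(s^{-d_i})\,ds$. ∎

*Proof of Theorem 4.1.*

**Step 1: the fitted predictors are close to the true ones.** For $\gamma,\tilde\gamma\in\Omega$, put $v=\hat\eta(\gamma)-\hat\eta(\tilde\gamma)$ and $\zeta=\mu(\hat\eta(\gamma))-\mu(\hat\eta(\tilde\gamma))$. By (8), $v=\chi-C_\gamma\zeta$ with $\|\chi\|_\infty\le Kn|\gamma-\tilde\gamma|$. Therefore

$$\|\zeta\|_2^2/m_*\le\zeta'v\le\|\zeta\|_2\|\chi\|_2+\|\zeta\|_2^2/(2\kappa).$$

As $2\kappa>m_*$, this gives $\|\zeta\|_2\le K\|\chi\|_2$, and then $\|v\|_2\le Kn^3|\gamma-\tilde\gamma|$. Also $|\hat\eta_t(\gamma)|\le Kn$. By (9), $|\ell_n(\gamma)-\ell_n(\tilde\gamma)|\prec n^{K_1}|\gamma-\tilde\gamma|$ for some $K_1\ge3$. Take a deterministic net of $\Omega$ with mesh $n^{-K_1-1}$ and polynomial cardinality.

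Let $\ell_n^*=\sum_t\ell(y_t;\eta_t,\nu_0)$. Let $1-H_t^2(\gamma)$ be the Hellinger affinity between $f(\cdot;\hat\eta_t(\gamma),\nu)$ and $f(\cdot;\eta_t,\nu_0)$. For fixed $\gamma$, the sequence

$$\exp\Big\{\tfrac12(\ell_n(\gamma)-\ell_n^*)+\sum_{t\le n}H_t^2(\gamma)\Big\}$$

is a supermartingale with mean at most one. By Markov's inequality and the Borel–Cantelli lemma, the exponent is eventually at most $K\log n$ at every net point.

Next, $\ell_n(\gamma_0)-\ell_n^*\prec1$. Indeed, $\|\delta\|_2\prec1$ by Theorem 3.1, so the second-order Taylor remainder is $\prec1$. The linear term is a martingale with conditional variance $\prec1$, and it is $\prec1$ by the martingale strong law.

In the rest of this step and in Step 2, let $\gamma$ be the net point nearest to $\hat\gamma$. Then $\ell_n(\gamma)\ge\ell_n(\gamma_0)-o(1)$, so $\sum_tH_t^2(\gamma)\prec1$. The means and variances of the two laws on $[0,1]$ differ by at most $KH_t$. The beta variance is $\mu(1-\mu)/(1+\nu)$, so

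$$\bar m_t|\delta_{\gamma,t}|\le KH_t,\qquad\mu_t(1-\mu_t)|\nu-\nu_0|\le KH_t.$$

The second inequality gives $|\nu-\nu_0|\prec n^{-1/2}$. The first and Lemma 3.2 give $\|\delta_\gamma\|_2\prec1+\|\delta_\gamma\|_2^{2/3}$, so $\|\delta_\gamma\|_2\prec1$.

**Step 2: the parameters are close.** By (11), the vector

$$v=(I-B_\gamma)(a_\gamma-a)+(B_\gamma-B)Z$$

satisfies $\|v\|_2\prec1$. Hence $\sum_tr_{t-j}v_t\prec\sqrt n$ for each fixed $j\ge1$.

Consider the sums over $k<t\le n$ of $r_{t-j}$, of $r_{t-j}x_{t-k}$ and, when $k>j$, of $r_{t-j}Z_{t-k}$. They are martingale sums. By Burkholder's inequality they are $\prec\sqrt n$, uniformly in $k<n$. Also $\sum_{k<n}|b_k(\gamma)|\le K\log n$ on $\Omega$. Removing these terms leaves

$$\sum_{k=1}^j(b_k(\gamma)-b_k)\,\frac1n\sum_{t=k+1}^nr_{t-j}Z_{t-k}\prec n^{-1/2}.$$

The averages converge almost surely, and for $k=j$ the limit is $\sigma^2/\kappa>0$. Induction gives $b_j(\gamma)-b_j\prec n^{-1/2}$ for each $j$. By Lemma 4.1, $|\vartheta-\vartheta_0|\prec n^{-1/2}$.

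Lemma 2.1 now gives $\|(B_\gamma-B)\|_2\prec n^{-1/2}$, so $\|(I-B)(a_\gamma-a)\|_2\prec1$. Let $\tilde x$ be the matrix of centered covariates and $A=(A_t)_{t\le n}$. Then

$$(I-B)(a_\gamma-a)=\big[\alpha-\alpha_0+Ex_t'(\beta-\beta_0)\big]A+(I-B)\tilde x(\beta-\beta_0).$$

The Gram matrix of $n^{d_+-1/2}A$ and $n^{-1/2}(I-B)\tilde x$ converges almost surely to a positive definite block diagonal matrix. For the diagonal blocks, use $A_t\sim A_*t^{-d_+}$, the ergodic theorem and the proof of Lemma 4.1. For the cross term, the partial sums of $(I-B)\tilde x$ are $o(t)$ and $A_t-A_{t+1}=b_t$, so summation by parts gives $o(n^{1-d_+})$.

It follows that $|\beta-\beta_0|\prec n^{-1/2}$ and $|\alpha-\alpha_0|\prec n^{d_+-1/2}$. This proves $N_n(\hat\gamma-\gamma_0)\prec1$.

**Step 3: derivative bounds.** Use the local parameter $u=N_n(\gamma-\gamma_0)$, and let $\partial$ denote derivatives in $u$. Put $\omega=n^{d_+-1/2}$ and $w_t=\omega t^{-d_+}\ge n^{-1/2}$. Then

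$$\|w\|_2\le K,\qquad\|w\|_\infty=\omega,\qquad\|w\|_3^3\le K\omega,\qquad\|w\|_4^2\le K\omega.$$

We claim that, uniformly on $|u|\le\omega^{-1/8}$,

$$\|\partial^j\hat\eta\|_{\rho/j}\prec\|w\|_\rho^j,\qquad j=1,2,3,\quad j\le\rho\le\infty. \tag{14}$$

First restrict to those $u$ for which $\|\hat\eta(\gamma)-\hat\eta(\gamma_0)\|_\infty\le1$. By Theorem 3.1 and (3), $1/m(\hat\eta_t)\prec1$ there. Let $\hat D=\operatorname{diag}(1-m(\hat\eta_t)/\kappa)$. Lemma 3.1 and $\|B_\gamma-B\|_\rho\prec\omega^{7/8}$ give $\|(I-B_\gamma\hat D)^{-1}\|_\rho\prec1$ for all $\rho$.

Differentiate (10) $j$ times. The vector $(I-B_\gamma\hat D)\partial^j\hat\eta$ equals $\partial^j[(I-B_\gamma)a_\gamma]$ plus finitely many terms

$$(\partial^iB_\gamma)\big[\Phi^{(k)}(\hat\eta)\,\partial^{j_1}\hat\eta\cdots\partial^{j_k}\hat\eta\big],\qquad i+j_1+\dots+j_k=j,\quad j_1,\dots,j_k<j,$$

with coordinatewise products. On this neighborhood, $A_t(\gamma)$ and its $\vartheta$-derivatives are $\prec t^{-d_+}$ by Lemma 2.1. For $d>0$ this uses $A_t(\gamma)=\sum_{k\ge t}b_k(\gamma)$. So coordinate $t$ of $\partial^j[(I-B_\gamma)a_\gamma]$ is $\prec w_t^j$. Also $\|\partial^iB_\gamma\|_\rho\prec n^{-i/2}$ and $\Phi^{(k)}(\hat\eta)\prec1$. Hölder's inequality and induction on $j$ prove (14) on the restricted set.

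In particular, $\|\partial\hat\eta\|_\infty\prec\omega$. Along any ray from $u=0$, the displacement of $\hat\eta$ is therefore $\prec\omega^{7/8}$ for as long as it is at most one. By continuity, the restriction is void for large $n$.

By (9) and (14), the third derivatives of $\ell_n$ are $\prec\|w\|_3^3\le K\omega$. Hence

$$\sup_{|u|\le\omega^{-1/8}}|\partial^2\ell_n(u)-\partial^2\ell_n(0)|\to0\quad\text{almost surely}. \tag{15}$$

**Step 4: score and Hessian at $u=0$.** Write $o_t(1)$ for $\mathcal F_{t-1}$-measurable variables that do not depend on $n$ and tend to zero in every $L^\rho$ as $t\to\infty$. Put $\Lambda_t=n^{-1/2}\operatorname{diag}((t/n)^{-d_i})$, and let $\hat X_t$ be the Jacobian of $(\hat\eta_t,\nu)$ in $u$. We claim that

$$\hat X_t=(X_t+o_t(1))\Lambda_t+\mathcal E_t,\qquad\sum_t|\mathcal E_t|^2\prec\omega^2, \tag{16}$$

$$\delta_t=-h_tW_{t,1}/A_*+t^{-1/2}o_t(1)+\tilde{\mathcal E}_t,\qquad\sum_t|\tilde{\mathcal E}_t|\prec1. \tag{17}$$

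Indeed, (10) and (11) give

$$(I-BD)\partial\hat\eta=(I-B)\partial a+(\partial B)Z+\big[(\partial B)\bar D\delta+B(\hat D-D)\partial\hat\eta\big],$$

$$(I-BD)\delta=-h+\big[B(\bar D-D)\delta\big].$$

The entries of $\hat D-D$ and $\bar D-D$ are $O(|\delta_t|)$. So the first bracket has $\ell^2$ norm $\prec\omega$, and the second has $\ell^1$ norm $\prec1$. Multiplication by $R$ preserves these bounds and produces the predictable errors $\mathcal E$ and $\tilde{\mathcal E}$.

For coordinate $i$, the remaining input at time $s$ is $n^{-1/2}(s/n)^{-d_i}(F_{s,i}+o_s(1))$. Apply $\sum_{s=1}^tR(t,s)$ to this input and to $h_s$. By (12), the terms with $s\le t/2$ have relative size $O(t^{-\epsilon_0/2})$. For $s>t/2$, use dominated convergence in $t-s$, together with the increment bound of Lemma 2.2. Since $\sum_{s\le t}R(t,s)=W_{t,1}/A_*$, this proves (16) and (17).

Let $e_1$ denote a first coordinate vector. Taylor's formula gives

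$$\partial\ell_n(0)=\sum_t\hat X_t'\dot\ell_t+\sum_t\hat X_t'\ddot\ell_te_1\delta_t+o(1),$$

as the remainder is $\prec\omega\|\delta\|_2^2$. Insert (16) and (17). In the first sum the errors form martingales whose conditional variances tend to zero in probability, so they are $o_P(1)$. In the second sum, $\mathcal E$ and $\tilde{\mathcal E}$ contribute $\prec\omega$. The $o_t(1)$ terms have $L^1$ norm $\sum_tw_tt^{-1/2}o(1)\to0$. Thus

$$\partial\ell_n(0)=\sum_t\Lambda_tX_t'\dot\ell_t-A_*^{-1}\sum_th_t\Lambda_tX_t'\ddot\ell_tX_te_1+o_P(1).$$

Similarly, $\partial^2\ell_n(0)=\sum_t\Lambda_tX_t'\ddot\ell_tX_t\Lambda_t+o_P(1)$. Here, replacing $\hat\eta_t$ by $\eta_t$ inside the derivatives of $\ell$ costs $\prec\omega$. The term containing $\partial^2\hat\eta_t$ is then a martingale with conditional variance $\prec\omega^2$, by (14).

We need one averaging fact. Let $Y_t$ be stationary, ergodic and square integrable. Let random weights $v_{n,t}$ vanish outside $1\le t\le n$ and satisfy

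$$\sum_t\|v_{n,t}\|_{L^2}\le K,\qquad\sum_t\|v_{n,t+1}-v_{n,t}\|_{L^2}\to0.$$

Then $\sum_tv_{n,t}(Y_t-EY_t)\to0$ in $L^1$. For differences of a stationary $L^2$ sequence this is summation by parts. Such differences are dense among centered variables, by the mean ergodic theorem.

The fact applies to $n^{-1}(t/n)^{-d_i-d_j}$ and, by Lemma 2.2, to $n^{-1/2}(t/n)^{-d_i}h_t$. Therefore

$$\partial^2\ell_n(0)\xrightarrow{P}-G,\qquad\partial\ell_n(0)=\sum_t\Lambda_tX_t'\dot\ell_t+\big(J_{i1}T_n(d_i)\big)_i+o_P(1), \tag{18}$$

where $T_n(a)=A_*^{-1}n^{-1/2}\sum_t(t/n)^{-a}h_t$.

**Step 5: the limit law.** If $d\le0$, then $T_n(0)\to0$ in probability by Lemma 2.2. Let $d>0$ and $a\in\{0,d\}$. Then

$$T_n(a)=n^{-1/2}\sum_{i\ge0}k_{n,a}(i)r_{-i},\qquad k_{n,a}(i)=A_*^{-1}\sum_{t\le n}(t/n)^{-a}e(t,i).$$

By (4) and $d\int_0^v\tau^{d-1}(s+v-\tau)^{-1-d}\,d\tau=(v/s)^d/(s+v)$,

$$n\,e(\lceil ns\rceil,\lfloor nv\rfloor)\to\frac{A_*c_*}{\Gamma(d)}\frac{(v/s)^d}{s+v}.$$

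Bound (6) justifies dominated convergence in $s$, and gives $|k_{n,a}(\lfloor nv\rfloor)|\le K\min(v^{-a},v^{d-1})$. Hence, in $L^2(0,\infty)$,

$$k_{n,a}(\lfloor nv\rfloor)\to k_a(v)=\frac{c_*}{\Gamma(d)}\int_0^1s^{-a}\frac{(v/s)^d}{s+v}\,ds.$$

The normalized partial sums of the stationary ergodic martingale differences $(X_t'\dot\ell_t,r_t)$ converge to a Brownian motion on each bounded interval (Billingsley, 1968, Theorem 23.1, with the Cramér–Wold device). Approximate the weights in $L^2$ by step functions. For every $d$, the first sum in (18) converges to $\mathcal N(0,G)$. For $d>0$, the variables $T_n(a)$ converge jointly with it to centered Gaussian variables $T(a)$ with covariances $\sigma^2\int k_ak_b$. The two limits are independent, since they involve disjoint time intervals.

To compute the covariances, use

$$\int_0^\infty\frac{v^{2d}\,dv}{(s+v)(s'+v)}=\frac{\pi}{\sin(2\pi d)}\,\frac{s^{2d}-s'^{2d}}{s-s'}.$$

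On $s'<s$, the substitution $s'=\tau s$ reduces the remaining double integral to

$$\int_0^1s^{-a-b}ds\int_0^1\tau^{-b}\frac{\tau^{-d}-\tau^d}{1-\tau}\,d\tau=\frac{\psi(1-b+d)-\psi(1-b-d)}{1-a-b}.$$

Adding the symmetric part gives (13). So $\partial\ell_n(0)$ converges in law to $\mathcal N(0,G+V)$. Finally, Step 2, (15), (18) and the first-order condition give $N_n(\hat\gamma-\gamma_0)=G^{-1}\partial\ell_n(0)+o_P(1)$. ∎

The correction $V$ is nonzero whenever $d>0$, and it can affect more than the intercept.

**Proposition 4.1.** *Assume (A)–(C) and $d>0$.*

1. *We have $V_{11}/G_{11}\ge\pi^{-1}\tan(\pi d)\,[\psi(1)-\psi(1-2d)]>0$. In particular, $\Sigma\ne G^{-1}$.*
2. *The block of $\Sigma-G^{-1}$ for the parameters other than $\alpha$ vanishes if and only if $J_{i1}=0$ for all $i>1$. For the beta law with logit link, no covariates and fixed $(\alpha_0,\vartheta_0)$ with $\alpha_0\ne0$, this block is nonzero for all large $\nu_0$.*

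The bound in part 1 is $2\log2/\pi\approx0.44$ at $d=1/4$, and it diverges as $d\uparrow1/2$.

*Proof.* Take expectations in the first coordinate of $W=F+BDW$. Since $\sum b_k=1$,

$$\kappa A_*=E[m(\eta_t)W_{t,1}]=E[r_t\dot\ell_{t,1}W_{t,1}]\le\sigma J_{11}^{1/2}. \tag{19}$$

Substitution in (13) and the reflection formula prove part 1.

Let $j=(J_{i1})_{i>1}$, and let $S$ be the Schur complement of $G_{11}$ in $G$. The presample contribution to the other coordinates of the limit is

$$S^{-1}j\,\Big[T(0)-\frac{1-2d}{1-d}T(d)\Big].$$

The bracket has positive variance, since $k_0$ is bounded near zero and $k_d$ is not. This proves the criterion.

In the example, write $\psi'(s)=1/s+\chi(s)/s^2$, where $0\le\chi\le1$ and $\chi(\infty)=1/2$. Then

$$\nu_0E(\dot\ell_{t,1}\dot\ell_{t,2}\mid\mathcal F_{t-1})=(1-\mu_t)\chi(\nu_0\mu_t)-\mu_t\chi(\nu_0(1-\mu_t)).$$

As $\nu_0\to\infty$, $\eta_t\to\alpha_0$ in probability, so this bounded quantity tends to $1/2-\mu(\alpha_0)$. The constants in (12) do not depend on $\nu_0$, so $W_{t,1}$ is bounded in $L^2$. By the first equality in (19), $\nu_0$ times the $(\nu,\alpha)$ entry of $J$ tends to $\kappa A_*(1/2-\mu(\alpha_0))/m(\alpha_0)\ne0$. ∎

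The correction can be computed from the usual output of a fit. Let $\hat N_n$ be $N_n$ evaluated at $\hat d$, and set

$$\hat G=-\hat N_n^{-1}\nabla^2_\gamma\ell_n(\hat\gamma)\hat N_n^{-1},\qquad\hat J_{ij}=(1-\hat d_i-\hat d_j)\hat G_{ij},\qquad\hat\sigma^2=\frac1n\sum_t\big[y_t-\mu(\hat\eta_t(\hat\gamma))\big]^2.$$

Obtain $\hat V$ from (13) by substitution if $\hat d>0$, and put $\hat V=0$ otherwise. Let $\hat\Sigma=\hat G^{-1}+\hat G^{-1}\hat V\hat G^{-1}$.

**Theorem 4.2.** *Under (A)–(C), $\hat\Sigma\to\Sigma$ in probability, and each statistic $(\hat N_n)_{ii}(\hat\gamma_i-\gamma_{0,i})/\hat\Sigma_{ii}^{1/2}$ is asymptotically standard normal. If the true $d$ is zero and $\tilde\gamma$ maximizes $\ell_n$ over $\Omega\cap\{d=0\}$, then*

$$2[\ell_n(\hat\gamma)-\ell_n(\tilde\gamma)]\xrightarrow{\ \mathcal D\ }\chi_1^2.$$

*Proof.* Since $\hat d-d\prec n^{-1/2}$, we have $\hat N_nN_n^{-1}\to I$. Then $\hat G\to G$ by (15) and (18), and $\hat\sigma^2\to\sigma^2$ by Step 1. Formula (13) is continuous and tends to zero as $d\downarrow0$. This proves the first two assertions.

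If $d=0$, Steps 1 and 2 also apply to $\tilde\gamma$, since they use only $\ell_n(\tilde\gamma)\ge\ell_n(\gamma_0)$. By (15) and (18), both maximizers are $O_P(1)$ in the local parameter. On bounded sets,

$$\ell_n(u)-\ell_n(0)=u'\partial\ell_n(0)-u'Gu/2+o_P(1),$$

and $\partial\ell_n(0)$ converges in law to $\mathcal N(0,G)$. Maximizing with and without one linear constraint gives $\chi_1^2$. ∎

## 5 Conclusion and final remarks

With response-scale errors, the βARFIMA equation has a stationary ergodic solution for every $|d|<1/2$. Under (M) the solution is unique and, without covariates, its autocovariances have the intended order. Under (P) the conditional mean can be recovered from the data, and under (A)–(C) the global PMLE has an explicit normal limit. The usual inverse-information theory is correct for $d\le0$, which validates the likelihood ratio test for long memory. For $d>0$, the intercept converges more slowly and the covariance needs the term (13).

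We have not treated the errors $g(y_t)-g(\mu_t)$, covariates with feedback from the response, or filters truncated at a fixed lag. We do not claim that (P) is necessary. Whether (P) alone implies uniqueness of the stationary solution remains open.
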